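# Exact Solutions of the Mountain Pass Minimax Problem for Vector-valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The mountain pass theorem of Bednarczuk, Miglierina and Molho obtains a critical point of a $C^1$ function $f:\mathbb R^n\to\mathbb R^m$ from perturbations of a set-valued minimax problem. We show that, under the same assumptions, the unperturbed problem has a solution, and that the whole maximal frontier of a solution consists of critical values. More generally, we consider locally Lipschitz maps from a separable reflexive Banach space into a Banach space ordered by a closed convex pointed cone with nonempty interior. We assume a Cerami condition along weakly maximal points and a condition of type $(S)_+$, which is automatic in finite dimensions. Without any geometrical assumption, we prove that a solution exists and that its maximal values, except possibly the values at the two endpoints, are critical. A scalar example in Hilbert space shows that the condition of type $(S)_+$ cannot be omitted.

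**Keywords** Minimax · Mountain pass theorem · Vector optimization · Set-valued optimization · Palais–Smale condition

**Mathematics Subject Classifications** 49J35 · 49J53 · 58E05 · 90C29

## 1 Introduction

The mountain pass theorem [1] finds a critical point of a real-valued functional $f$ at a level
$$\inf_{K\in\Gamma}\ \max_{x\in K}f(x),$$
where $\Gamma$ is a family of sets joining two given points. In the classical finite dimensional version $f$ is coercive, the infimum is attained, and a critical point lies on an optimal set (see [7, 19]). When coercivity is replaced by the Palais–Smale condition, the usual proofs give a critical point but no optimal set.

For a vector-valued function the optimal sets matter more, because there is no longer a single minimax level. The purpose of this paper is to prove that they exist.

The study of critical points of several functions at once goes back to Smale [18]. Degiovanni, Lucchetti and Ribarska [8] proved a mountain pass theorem for continuous maps from a metric space to an ordered Banach space. Lucchetti, Revalski and Théra [14] gave a variant that localizes the critical point and the critical value. An interval-valued version appears in [20].

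We follow the formulation of Bednarczuk, Miglierina and Molho [2]. Let $X$ be a Banach space, let $Y$ be a Banach space ordered by a cone $P$, and let $f:X\to Y$. Fix $x_1\ne x_2$ in $X$ and put
$$\Gamma=\{K\subset X: K\text{ is compact and connected},\ x_1,x_2\in K\}.$$
Vector maximization of $f$ over $K$ yields the frontier $\Phi(K)=\operatorname{Max}f(K)$. Frontiers are compared by the upper set order of Kuroiwa [12], and this leads to the problem
$$\mathcal S\text{-}\min_{K\in\Gamma}\ \mathcal V\text{-}\max_{x\in K}f(x).\tag{MinMax}$$

The main theorem of [2], Theorem 6.4, concerns $f\in C^1(\mathbb R^n,\mathbb R^m)$ with the Pareto order. It assumes a Palais–Smale condition and a geometrical condition $(G')$, recalled in Section 4. It gives one critical point, as a limit of weakly maximal points on minimizers of *perturbed* problems. Solutions of (MinMax) itself are either assumed to exist [2, Theorem 4.3] or obtained when all members of $\Gamma$ lie in one bounded set [2, Corollary 6.5]. The full family $\Gamma$ never has the latter property, since arbitrarily long segments can be attached to its members.

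Under the assumptions of [2, Theorem 6.4], we prove that every $K_0\in\Gamma$ is dominated by an exact solution $\hat K$ of (MinMax). Moreover, *every* point of $\operatorname{cl}\Phi(\hat K)$ is the value of $f$ at a critical point lying in $\hat K$ (Corollary 6.2).

This is a special case of Theorem 6.1, in which $f$ is locally Lipschitz and $P$ is any closed convex pointed cone with nonempty interior. That theorem has two hypotheses. The first is a Cerami condition, required only on the closure of the set of weakly maximal points of competitors lying below a given bound. The second, automatic when $\dim X<\infty$, is that $X$ is separable and reflexive and $f$ satisfies a condition of type $(S)_+$. No geometrical condition is needed for the existence of $\hat K$. Geometry serves only to separate the critical points from $x_1$ and $x_2$, and a mountain range of zero altitude, as in [11, 17], suffices for this.

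The proof has two parts. A pseudogradient flow first shows that minimal approximate levels exist and are generated by compact sets of critical points, together with $x_1,x_2$. We then show that every approximate level is attained. Here the main difficulty is that nearly optimal paths may leave every bounded set. We replace their distant excursions by finitely many fixed arcs.

The closest result on this last point that we know is due to Dinh and Pham [9]. For a scalar locally Lipschitz function on $\mathbb R^n$ with mountain pass geometry, they show that if nearly optimal paths cannot be chosen bounded, then the minimax level is a tangency value at infinity. For functions definable in an o-minimal structure, Cerami's condition excludes this. We need no definability, and we have not found our attainment result in the literature even in the scalar case (Corollary 6.4). On the other hand, we do not treat the merely continuous maps of [8, 14], nor cones with empty interior.

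## 2 Notations and Preliminaries

Throughout the paper $X$ and $Y\neq\{0\}$ are real Banach spaces, $P\subset Y$ is a closed convex pointed cone, $e\in\operatorname{int}P$ is fixed, and $f:X\to Y$ is locally Lipschitz. When $Y=\mathbb R^m$ we take $P=\mathbb R^m_+$ and $e=(1,\dots,1)$ in all examples and comparisons. We write $B_r(x)$ for the closed ball of centre $x$ and radius $r$, and $B_r=B_r(0)$.

We write $w\le w'$ if $w'-w\in P$, and $w\ll w'$ if $w'-w\in\operatorname{int}P$. For $A\subset Y$ let
$$\operatorname{Max}A=\{w\in A:A\cap(w+P)=\{w\}\},\qquad \operatorname{WMax}A=\{w\in A:A\cap(w+\operatorname{int}P)=\emptyset\}.$$
If $A$ is compact, then $A\subset\operatorname{Max}A-P$ and $\operatorname{cl}\operatorname{Max}A\subset\operatorname{WMax}A$ (see [13]). Hence, for $K\in\Gamma$, the closed set
$$D(K):=f(K)-P$$
coincides with $\Phi(K)-P$.

We use the scalarizing function $\varphi(w)=\min\{t\in\mathbb R:w\le te\}$ of [10]. It is finite, sublinear, monotone and Lipschitz. Moreover $\varphi(w+te)=\varphi(w)+t$, and $\varphi(w)<0$ exactly when $w\ll0$. Put
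$$f^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(f(y+tv)-f(y))}{t},\qquad s_f(x)=\sup_{\|v\|\le1}\big(-f^\circ(x;v)\big).$$
The function $f^\circ$ is finite, sublinear in $v$ and upper semicontinuous in $(x,v)$. The proof for Clarke's derivative [6, Proposition 2.1.1] applies unchanged, because $\varphi$ is sublinear and Lipschitz. Thus $s_f$ is nonnegative and lower semicontinuous.

**Definition 2.1** A point $x$ is *critical* for $f$ if $s_f(x)=0$. The closed set of critical points is denoted by $K_f$.

If $f$ is $C^1$, then $f^\circ(x;v)=\varphi(f'(x)v)$, so $x$ is critical if and only if $f'(x)X\cap(-\operatorname{int}P)=\emptyset$. If also $Y=\mathbb R^m$, the minimax theorem gives
$$s_f(x)=\min\Big\{\Big\|\sum_i\lambda_if_i'(x)\Big\|:\lambda_i\ge0,\ \sum_i\lambda_i=1\Big\},$$
which is the function used in [2].

We shall often use a mean value inequality. For a $C^1$ curve $\sigma:[0,T]\to X$,
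$$f^\circ(\sigma(t);\sigma'(t))\le-\mu\ \text{ for }0\le t<T\quad\Longrightarrow\quad f(\sigma(T))\le f(\sigma(0))-\mu Te.\tag{1}$$
Indeed, the upper right Dini derivative of the continuous function $t\mapsto\varphi(f(\sigma(t))-f(\sigma(0)))$ is at most $f^\circ(\sigma(t);\sigma'(t))$.

### 2.1 Vector Pseudogradient Flow

The following construction is the usual one. See [5] for locally Lipschitz functionals and [15] for smooth vector-valued functions.

**Lemma 2.2** *Let $A\subset X\setminus\{x_1,x_2\}$ be closed, let $\delta>0$, and assume that $(1+\|x\|)s_f(x)>\delta$ on $A$. There is a continuous flow $\eta:\mathbb R\times X\to X$, fixing $x_1$ and $x_2$, with the following properties.*

1. *$1+\|\eta(t,x)\|\le\exp(|t|)(1+\|x\|)$.*
2. *For each $x$, either $x$ is a rest point, or $f(\eta(t,x))\ll f(x)$ for all $t>0$. No point of $A$ is a rest point.*
3. *If $\eta([0,T],x)\subset A$, then $f(\eta(T,x))\le f(x)-\delta Te$.*

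*Proof* For each $a\in A$ there is a vector $v_a$ such that $\|v_a\|<1+\|x\|$ and $f^\circ(x;v_a)<-\delta$ hold at $x=a$. These inequalities persist on an open neighbourhood $U_a$ of $a$ that misses $x_1,x_2$.

Take a locally finite, locally Lipschitz partition of unity subordinate to the cover formed by the sets $U_a$ and $X\setminus A$. Let $\pi_a$ be the function attached to $U_a$, and put $V=\sum_a\pi_av_a$ and $\pi=\sum_a\pi_a$. Then $V$ is locally Lipschitz, $\pi=1$ on $A$, $\pi(x_1)=\pi(x_2)=0$, and
$$\|V(x)\|\le\pi(x)(1+\|x\|),\qquad f^\circ(x;V(x))\le-\delta\pi(x).$$
The flow of $V$ is global and satisfies 1. Points with $\pi(x)=0$ are rest points. The other assertions follow from (1) and the continuity of $\pi$. $\square$

In particular, $f$ is nonincreasing along $\eta$, and $\eta(t,K)\in\Gamma$ whenever $K\in\Gamma$.

## 3 A Variational Principle for Minimax Levels

In this section we introduce the objects that replace the scalar minimax level, and we prove that minimal ones exist. The space $X$ is an arbitrary Banach space.

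A *level* is a nonempty closed set $D\subset Y$ that is bounded above in the order and satisfies $D-P=D$. The function
$$g_D(x)=\inf_{w\in D}\varphi(f(x)-w)$$
is finite and continuous, and for all $t\in\mathbb R$
$$g_D(x)\le t\iff f(x)\in D+te,\qquad\quad f(y)\le f(x)-te\ \Longrightarrow\ g_D(y)\le g_D(x)-t.\tag{2}$$
Consequently, if $x$ maximizes $g_D$ on $K$, then $f(x)\in\operatorname{WMax}f(K)$.

For $b\in Y$ put
$$W_b=\operatorname{cl}\{x:\ x\in K\text{ and }f(x)\in\operatorname{WMax}f(K)\text{ for some }K\in\Gamma\text{ with }f(K)\subset b-P\}.$$
Our compactness assumption is Cerami's form [4] of the Palais–Smale condition, restricted to this set.

**Definition 3.1** The function $f$ satisfies *condition $(C_b)$* if every sequence $\{y_k\}\subset W_b$ with $(1+\|y_k\|)s_f(y_k)\to0$ has a convergent subsequence.

*Remark 3.2* Under $(C_b)$ the set
$$Z_b=(W_b\cap K_f)\cup\{x_1,x_2\}$$
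is compact. Moreover, Lemma 2.2 applies, with some $\delta>0$, to every closed set $A\subset W_b\setminus Z_b$. Otherwise $(C_b)$ and the lower semicontinuity of $s_f$ would give a critical point in $A$.

From now on $b$ is fixed.

**Definition 3.3** A level $D$ is *admissible* if $D+\varepsilon e\subset b-P$ for some $\varepsilon>0$, and for every $\varepsilon>0$ there is $K\in\Gamma$ with $f(K)\subset D+\varepsilon e$.

An admissible level contains $f(x_1)$ and $f(x_2)$. The first lemma explains why compactness on $W_b$ is enough: a trajectory that ends at a maximum point has been in $W_b$ all along.

**Lemma 3.4** *Let $D$ be a level, let $\eta$ be a flow as in Lemma 2.2, and let $K\in\Gamma$ satisfy $f(K)\subset b-P$. Assume that $f(x)\le b$, $T\ge0$, and $\eta(T,x)$ is a maximum point of $g_D$ on $K$. Then $\eta([0,T],x)\subset W_b$.*

*Proof* Let $0\le s\le T$. The set $K\cup\eta([s,T],x)$ belongs to $\Gamma$, and its image lies in $b-P$. Since $g_D$ is nonincreasing along $\eta$, its maximum on this set is attained at $\eta(s,x)$. $\square$

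The second lemma shows that an admissible level can be reduced to the part generated by $Z_b$. We write $M(D)=Z_b\cap f^{-1}(D)$.

**Lemma 3.5** *Assume $(C_b)$. If $D$ is admissible, then so is $D'=f(M(D))-P$.*

*Proof* The set $M(D)$ is compact and contains $x_1,x_2$, so $D'$ is a level contained in $D$. Fix $\varepsilon>0$. There is $\rho>0$ such that $D+\rho e\subset b-P$ and
$$\operatorname{dist}(x,Z_b)<\rho,\quad g_D(x)\le\rho\quad\Longrightarrow\quad g_{D'}(x)<\varepsilon.\tag{3}$$
Otherwise the compactness of $Z_b$ would give a point of $M(D)$ at which $g_{D'}\ge\varepsilon$, whereas $g_{D'}\le0$ on $M(D)$.

Let $\eta$ and $\delta$ correspond to $A=\{x\in W_b:\operatorname{dist}(x,Z_b)\ge\rho\}$. Choose $T>0$ with $b-\delta Te\le f(x_1)$, and $K\in\Gamma$ with $g_D\le\rho$ on $K$. Let $x\in K$ be such that $\eta(T,x)$ maximizes $g_{D'}$ on $\eta(T,K)$.

Suppose that this maximum is at least $\varepsilon$. Along the arc $\eta([0,T],x)$ we then have $g_{D'}\ge\varepsilon$ and $g_D\le\rho$. By (3) and Lemma 3.4, the arc lies in $A$. Therefore
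$$f(\eta(T,x))\le b-\delta Te\le f(x_1)\in D',$$
so the maximum is at most $0$, a contradiction. Hence $f(\eta(T,K))\subset D'+\varepsilon e$. $\square$

We can now state the variational principle.

**Theorem 3.6** (Variational Principle) *Assume $(C_b)$. Every admissible level contains an admissible level that is minimal with respect to inclusion. Every minimal admissible level $D$ satisfies $D=f(M(D))-P$. In particular, its maximal elements other than $f(x_1),f(x_2)$ are critical values.*

*Proof* The formula for a minimal level follows from Lemma 3.5. By Zorn's lemma, it remains to show that the intersection $D$ of a chain $\{D_\alpha\}$ of admissible levels is admissible.

The set $D$ contains $f(x_1)$, so it is a level. Fix $\varepsilon>0$. The compact sets $M(D_\alpha)$ form a chain whose intersection $M(D)$ lies in the open set $\{g_D<\varepsilon\}$. Thus one of them lies in this open set, and for that index
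$$f(M(D_\alpha))-P\subset D+\varepsilon e.$$
Lemma 3.5 now gives $K\in\Gamma$ with $f(K)\subset D+2\varepsilon e$. $\square$

## 4 Minimax Problem for Vector-valued Functions

We now examine the critical points carried by a solution of (MinMax). No compactness condition is needed in this section.

**Definition 4.1** (see [2, 12]) A set $\hat K\in\Gamma$ is a *solution* of (MinMax) if, for every $K\in\Gamma$,
$$\Phi(K)\subset\Phi(\hat K)-P\quad\Longrightarrow\quad\Phi(\hat K)\subset\Phi(K)-P.$$

Equivalently, $D(\hat K)$ is minimal with respect to inclusion among the sets $D(K)$, $K\in\Gamma$.

Two geometrical conditions are used in [2]. The first is
$$f(x_i)\ll w\quad\text{for all }K\in\Gamma,\ w\in\operatorname{WMax}f(K),\ i=1,2.\tag{$G$}$$
The stronger condition $(G')$ requires $f(x_i)+\alpha e\le w$ for the same $K,w,i$, with one constant $\alpha>0$. We consider also the following condition.

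$(G_0)$ There is a closed set $H\subset X\setminus\{x_1,x_2\}$ that meets every $K\in\Gamma$ and contains no point $x$ with $f(x)\ll f(x_1)$ or $f(x)\ll f(x_2)$.

Condition $(G')$ implies $(G_0)$, with $H=\{x:f(x_i)+\alpha e\le f(x),\ i=1,2\}$. For scalar functions, $(G_0)$ includes the limiting case studied in [11, 17].

The next result refines [2, Theorem 4.3], which gives one critical value in $\operatorname{cl}\Phi(\hat K)$ under $(G)$. We localize the deformation used there at each maximal value separately.

**Theorem 4.2** *Let $\hat K$ be a solution of (MinMax).*

1. *Every $w\in\operatorname{cl}\Phi(\hat K)\setminus\{f(x_1),f(x_2)\}$ is the value of $f$ at a critical point belonging to $\hat K$.*
2. *If $(G_0)$ holds, then $\hat K$ contains a critical point $c\notin\{x_1,x_2\}$ with $f(c)\in\operatorname{WMax}f(\hat K)$.*

*Proof* Since $s_f$ is lower semicontinuous, Lemma 2.2 applies to every compact set $A$ that misses $K_f\cup\{x_1,x_2\}$.

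1. The set $f(\hat K\cap K_f)$ is compact, so it suffices to consider $w\in\Phi(\hat K)\setminus\{f(x_1),f(x_2)\}$. Suppose that $A=\hat K\cap f^{-1}(w)$ contains no critical point, and let $\eta$ be the corresponding flow. Then $D(\eta(1,\hat K))\subset D(\hat K)$, and equality holds because $\hat K$ is a solution. Hence
$$w\le f(\eta(1,x))\le f(x)$$
for some $x\in\hat K$. The maximality of $w$ gives $f(x)=w$, that is, $x\in A$. But then $f(\eta(1,x))\ll w$, which is impossible.

2. By part 1 we may assume that $\Phi(\hat K)\subset\{f(x_1),f(x_2)\}$. Then each $x\in\hat K$ satisfies $f(x)\le f(x_i)$ for some $i$. By $(G_0)$, the values of $f$ on $A=\hat K\cap H$ are therefore weakly maximal in $f(\hat K)$.

Suppose that $A$ contains no critical point, and let $\eta$ be the corresponding flow. There is $x\in\hat K$ with $\eta(1,x)\in H$. The point $x$ is not a rest point, since otherwise it would belong to $A$. Thus $f(\eta(1,x))\ll f(x)\le f(x_i)$ for some $i$, contrary to $(G_0)$. $\square$

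## 5 Attainment of Admissible Levels

The goal of this section is to show that every admissible level contains $f(K)$ for some $K\in\Gamma$. We need the following assumption.

**Definition 5.1** *Condition $(S)$* holds if $X$ is separable and reflexive and
$$y_k\rightharpoonup z,\quad\liminf_k f^\circ(y_k;z-y_k)\ge0\quad\Longrightarrow\quad y_k\to z.$$

Condition $(S)$ always holds if $\dim X<\infty$. It also holds if $X$ is separable and reflexive, $f\in C^1(X,\mathbb R^m)$, and each $f_i'$ is of class $(S)_+$ in the sense of [3]. The latter means that $y_k\rightharpoonup z$ and $\limsup_k f_i'(y_k)(y_k-z)\le0$ imply $y_k\to z$. To check $(S)$, pass to subsequences on which the maximum in $f^\circ(y_k;z-y_k)=\max_if_i'(y_k)(z-y_k)$ is attained at a fixed index.

Under $(S)$, bounded closed convex subsets of $X$ are compact and metrizable in the weak topology.

**Lemma 5.2** *Assume $(S)$. Let $Q$ be bounded, closed and convex, let $z\in Q$, and let $\rho>0$. There are $\beta>0$ and a convex weak neighbourhood $U$ of $z$ such that*
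$$f^\circ(y;z-y)\le-\beta\quad\text{for all }y\in U\cap Q\text{ with }\|y-z\|\ge\rho.$$

*Proof* Otherwise there is a sequence $y_k\rightharpoonup z$ with $\|y_k-z\|\ge\rho$ and $f^\circ(y_k;z-y_k)>-1/k$. This contradicts $(S)$. $\square$

The next lemma moves a bounded set close to a compact one without increasing $f$. It is in the spirit of the finite dimensional approximations used in degree theory for maps of class $(S)_+$ [3].

**Lemma 5.3** *Assume $(S)$. Let $Q$ be a bounded closed convex set containing $x_1,x_2$, and let $\rho>0$. There are a compact convex set $E\subset Q$ containing $x_1,x_2$ and a continuous map $h:Q\to Q$, equal to the identity on $E$, such that*
$$f(h(y))\le f(y),\qquad\operatorname{dist}(h(y),E)\le3\rho\qquad(y\in Q).$$

*Proof* For $z\in Q$ let $U_z$ be given by Lemma 5.2. Choose a weakly open set $U'_z\ni z$ and $r_z>0$ with $U'_z+B_{r_z}\subset U_z$. Finitely many sets $U'_{z_1},\dots,U'_{z_N}$ cover $Q$. Let $\{\pi_j\}$ be a norm continuous partition of unity on $Q$ subordinate to them, and put
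$$E=\operatorname{conv}\{x_1,x_2,z_1,\dots,z_N\},\qquad d=\operatorname{dist}(\cdot,E),\qquad p(y)=\sum_j\pi_j(y)z_j\in E.$$
Choose $\tau\in(0,1)$ with $\tau\operatorname{diam}Q\le\min\{\rho,r_{z_1},\dots,r_{z_N}\}$. Let $\theta:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,2\rho]$ and to $1$ on $[3\rho,\infty)$. Define
$$h_0(y)=y+\tau\,\theta(d(y))\,(p(y)-y).$$
This map is continuous, sends $Q$ into $Q$, and fixes every $y$ with $d(y)\le2\rho$.

Let $d(y)>2\rho$ and $\sigma(t)=y+t(p(y)-y)$ for $0\le t\le\tau$. Then $d(\sigma(t))\ge\rho$, and $\sigma(t)\in U_{z_j}\cap Q$ whenever $\pi_j(y)>0$. By Lemma 5.2 and sublinearity, $f^\circ(\sigma(t);p(y)-\sigma(t))\le0$. Since $\sigma'(t)=(p(y)-\sigma(t))/(1-t)$, inequality (1) gives $f(h_0(y))\le f(y)$.

Finally, the convexity of $d$ gives $d(h_0(y))\le(1-\tau\theta(d(y)))\,d(y)$. We may therefore take for $h$ the $n$-th iterate of $h_0$, where $(1-\tau)^n\operatorname{diam}Q\le3\rho$. $\square$

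**Proposition 5.4** *Assume $(S)$ and let $D$ be a level. Suppose that there are sets $K_n\in\Gamma$, all contained in one ball, with $\limsup_n\max_{K_n}g_D\le0$. Then $f(K)\subset D$ for some $K\in\Gamma$.*

*Proof* Let $Q_0$ be a closed ball containing all $K_n$. Given $Q_j$, apply Lemma 5.3 with $\rho=2^{-j}$ to obtain $E_j$ and $h_j$, and put
$$Q_{j+1}=\{y\in Q_j:\operatorname{dist}(y,E_j)\le3\cdot2^{-j}\}.$$
This set is closed and convex, and it contains $x_1$, $x_2$ and $h_j(Q_j)$.

The sets $K_n'=h_{n-1}\circ\dots\circ h_0(K_n)$ belong to $\Gamma$ and satisfy $K'_n\subset Q_n$ and $\max_{K_n'}g_D\le\max_{K_n}g_D$. For each $j$, all but finitely many of them lie within distance $3\cdot2^{-j}$ of the compact set $E_j$. Hence their union has compact closure.

The nonempty compact connected subsets of a compact metric space form a compact space for the Hausdorff distance [16, Chapter IV]. Thus a subsequence of $\{K_n'\}$ converges to some $K\in\Gamma$. By continuity, $g_D\le0$ on $K$. $\square$

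It remains to construct a bounded sequence $\{K_n\}$. Fix an admissible level $D$, write $g=g_D$, and choose $\varepsilon_1>0$ with $D+\varepsilon_1e\subset b-P$. For $\varepsilon>0$ let $\Omega_\varepsilon$ be the component of $\{g<\varepsilon\}$ containing $x_1$. It is open and path connected, and it contains $x_2$ because $D$ is admissible. Put $\Omega_0=\bigcap_{\varepsilon>0}\Omega_\varepsilon$. We shall use the following observation.

$(*)$ *Let $L\ni x_1$ be compact and connected, with $0<\mu:=\max_Lg\le\varepsilon_1$. Then $L$ is contained in some $K\in\Gamma$ with $\max_Kg=\mu$ and $f(K)\subset b-P$.*

Indeed, it suffices to add to $L$ a member of $\Gamma$ on which $g\le\mu$.

Given $R>0$, we say that $y$ is *linked* to $z$ if some path from $y$ to $z$ in $B_{R+1}$ satisfies $g\le\max\{g(y),0\}$ at all its points. Such a path is called a *link*.

**Lemma 5.5** *Assume $(S)$. Let $R>0$ be such that the sphere $\Sigma=\{\|x\|=R\}$ misses $W_b\cap K_f$. There are $\varepsilon_0>0$ and a finite set $F\subset\Omega_0$ such that every point of $\Sigma\cap\Omega_{\varepsilon_0}$ is linked to a point of $F$.*

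*Proof* We first prove the following claim: if $y_k\in\Sigma\cap\Omega_{1/k}$ and $y_k\rightharpoonup z$, then some $y_k$ is linked to $z$.

*Case 1: $y_k$ does not converge to $z$ in norm.* Passing to a subsequence, we may assume that $\|y_k-z\|\ge2r$ for some $r>0$. Lemma 5.2, with $Q=B_R$ and radius $r$, gives $\beta$ and $U$. Choose $\rho\in(0,r]$ such that the oscillation of $g$ on $B_\rho(z)$ is at most $\beta/2$. Lemma 5.2 with radius $\rho$ gives a second neighbourhood $U'$.

For large $k$ the segment $\sigma(t)=y_k+t(z-y_k)$, $0\le t\le 1$, lies in $U\cap U'\cap B_R$. For $t<1$ we have $\sigma'(t)=(z-\sigma(t))/(1-t)$. By (1) and (2), the function $g\circ\sigma$ decreases by at least $\beta/2$ on $[0,1/2]$. It is nonincreasing until $\sigma$ enters $B_\rho(z)$, which happens at a time $t\ge1/2$. Afterwards it can rise by at most $\beta/2$. So the segment is a link.

*Case 2: $y_k\to z$.* Then $z\in\Sigma$ and $g(z)\le0$. For each $\varepsilon>0$, a small ball around $z$ lies in $\{g<\varepsilon\}$ and meets $\Omega_\varepsilon$. Hence $z\in\Omega_0$. If $g\le0$ near $z$, the segment $[y_k,z]$ is a link for large $k$.

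Otherwise there are arbitrarily short segments $[z,z']$ on which the maximum $\mu$ of $g$ belongs to $(0,\varepsilon_1]$. Apply $(*)$ to the union of such a segment with a path from $x_1$ to $z$ in $\Omega_\mu$. It follows that the segment meets $W_b$. Since $W_b$ is closed, $z\in W_b$, and therefore $z$ is not critical.

Thus there are a unit vector $v$ and numbers $\beta>0$, $r\in(0,1/2]$ with $f^\circ(\cdot\,;v)\le-\beta$ on $B_{2r}(z)$. For large $k$, consider the polygonal path with vertices
$$y_k,\quad y_k+rv,\quad z+rv,\quad z.$$
It lies in $B_{2r}(z)\subset B_{R+1}$. On its first side $g\le g(y_k)$, and on its third side $g\le g(z)\le0$. Since $g(z+rv)<0$, we have $g<0$ on the second side for large $k$. The claim is proved.

By the claim and weak metrizability, each $z\in B_R$ has a weakly open neighbourhood $U_z$ and a number $\varepsilon_z>0$ such that all points of $U_z\cap\Sigma\cap\Omega_{\varepsilon_z}$ are linked to $z$. If $z\notin\Omega_0$, decrease $\varepsilon_z$ so that $z\notin\Omega_{\varepsilon_z}$. The intersection is then empty, because a link starting in $\Omega_{\varepsilon_z}$ stays there.

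Cover $B_R$ by finitely many sets $U_z$. Let $\varepsilon_0$ be the least of the corresponding numbers $\varepsilon_z$, and let $F$ consist of the corresponding points $z$ that belong to $\Omega_0$. $\square$

We come to the main result of this section.

**Theorem 5.6** *Assume $(S)$ and $(C_b)$. For every admissible level $D$ there is $K\in\Gamma$ with $f(K)\subset D$.*

*Proof* Choose $R_0$ with $Z_b\subset\{\|x\|<R_0\}$. Let $\eta$ and $\delta$ correspond to $A=\{x\in W_b:\|x\|\ge R_0\}$, and put $R=3(1+R_0)$. By property 1 in Lemma 2.2,
$$\|\eta(1,x)\|\ge R\quad\Longrightarrow\quad\|\eta(s,x)\|\ge R_0\ \text{ for }0\le s\le1.\tag{4}$$
Let $\Sigma$, $\varepsilon_0$ and $F$ be as in Lemma 5.5. For each pair of points of $F$ that can be joined by a path in $\{g\le0\}$, fix one such path. These finitely many paths lie in a ball $B_{R_1}$ with $R_1\ge R+1$.

Let $0<\varepsilon<\min\{\varepsilon_0,\varepsilon_1,\delta\}$, and let $\gamma$ be a path from $x_1$ to $x_2$ in $\Omega_\varepsilon$. Then $\tilde\gamma=\eta(1,\gamma(\cdot))$ is also such a path. By an *excursion* we mean the restriction of $\tilde\gamma$ to the closure of a component of $\{t:\|\tilde\gamma(t)\|>R\}$. The endpoints $y,y'$ of an excursion lie in $\Sigma\cap\Omega_{\varepsilon_0}$, so they are linked to points $z,z'\in F$.

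We claim that $g\le0$ on every excursion. Suppose instead that its maximum on some excursion is $\mu>0$, attained at $\eta(1,x)$ with $x$ on $\gamma$. Let $L$ be the union of the excursion, the link from $y$ to $z$, and a path from $z$ to $x_1$ in $\Omega_\mu$. The last path exists because $z\in\Omega_0$. Then $\max_Lg=\mu<\varepsilon_1$.

We have $f(x)\le b$, so $(*)$ and Lemma 3.4 show that the arc $\eta([0,1],x)$ lies in $W_b$. By (4) it lies in $A$. Hence
$$\mu\le g(x)-\delta<\varepsilon-\delta<0,$$
a contradiction. This proves the claim.

It follows that $g\le0$ also on the two links. Thus $z$ and $z'$ can be joined in $\{g\le0\}$, and hence by one of the fixed paths.

By uniform continuity, only finitely many excursions leave $B_{R+1}$. Replace each of them by the link from $y$ to $z$, the fixed path from $z$ to $z'$, and the reversed link from $z'$ to $y'$. We obtain a path from $x_1$ to $x_2$ in $B_{R_1}\cap\{g<\varepsilon\}$. Since $R_1$ does not depend on $\varepsilon$, Proposition 5.4 applies. $\square$

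## 6 A Minimax Theorem for Vector-valued Functions

Combining the preceding sections gives our main result.

**Theorem 6.1** (Mountain Pass Theorem) *Let $X,Y$ be Banach spaces, let $P\subset Y$ be a closed convex pointed cone with nonempty interior, and let $f:X\to Y$ be locally Lipschitz. Assume $(S)$, which is automatic if $\dim X<\infty$, and assume $(C_b)$ for some $b\in Y$. Then for every $K_0\in\Gamma$ with $f(K_0)\subset b-\operatorname{int}P$ there is $\hat K\in\Gamma$ with the following properties.*

1. *$\hat K$ is a solution of (MinMax), and $\Phi(\hat K)\subset\Phi(K_0)-P$.*
2. *Every point of $\operatorname{cl}\Phi(\hat K)\setminus\{f(x_1),f(x_2)\}$ is the value of $f$ at a critical point belonging to $\hat K$.*
3. *If $(G_0)$ holds, then $\hat K$ contains a critical point $c\notin\{x_1,x_2\}$ with $f(c)\in\operatorname{WMax}f(\hat K)$.*

*Proof* Since $f(K_0)$ is a compact subset of $b-\operatorname{int}P$, the level $D(K_0)$ is admissible. By Theorem 3.6 it contains a minimal admissible level $D$. By Theorem 5.6 there is $\hat K\in\Gamma$ with $D(\hat K)\subset D$.

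Let $K\in\Gamma$ satisfy $D(K)\subset D(\hat K)$. Then $D(K)$ is an admissible level contained in $D$, so $D(K)=D=D(\hat K)$. This proves 1. Properties 2 and 3 follow from Theorem 4.2. $\square$

Every $K_0$ satisfies $f(K_0)\subset b-\operatorname{int}P$ for a suitable $b$. So if $(S)$ holds and $(C_b)$ holds for all $b$, every competitor is dominated by a solution. This is the case in the setting of [2].

**Corollary 6.2** *Let $f\in C^1(\mathbb R^n,\mathbb R^m)$ satisfy $(G)$. Assume that every sequence $\{y_k\}$ with $\{f(y_k)\}$ bounded and $s_f(y_k)\to0$ has a convergent subsequence. Then for every $K_0\in\Gamma$ there is a solution $\hat K$ of (MinMax) such that*
$$\Phi(\hat K)\subset\Phi(K_0)-\mathbb R^m_+,\qquad\operatorname{cl}\Phi(\hat K)\subset f(\hat K\cap K_f).$$
*Moreover, with $d_H$ denoting the Hausdorff distance,*
$$\Phi(K)+\varepsilon\,d_H(K,\hat K)\,e\not\subset\Phi(\hat K)-\mathbb R^m_+\quad\text{for all }\varepsilon>0,\ K\in\Gamma\setminus\{\hat K\}.\tag{5}$$

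*Proof* By $(G)$ we have $f(x_1)\le f\le b$ on $W_b$, so $(C_b)$ holds for every $b$. Condition $(G)$ also excludes $f(x_1)$ and $f(x_2)$ from $\operatorname{cl}\Phi(\hat K)$. The first assertion therefore follows from Theorem 6.1.

If (5) fails, then $D(K)+te\subset D(\hat K)$ for some $K\in\Gamma$ and $t>0$. Minimality gives $D(K)=D(\hat K)$, and hence $D(\hat K)+te\subset D(\hat K)$. This is impossible for a set that is bounded above. $\square$

The hypotheses of Corollary 6.2 follow from those of [2, Theorem 6.4], where $(G')$ is assumed and compactness is required for all almost critical sequences with values bounded below. Relation (5) says that $\hat K$ is a strict minimizer of every perturbed problem considered there. That theorem is thus recovered with constant sequences of sets and points.

The following example lies outside the scope of [2], both because of the dimension and because $(G)$ may fail.

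*Example 6.3* Let $\mathcal O\subset\mathbb R^3$ be a bounded domain, let $X=H^1_0(\mathcal O)$ with $\|u\|^2=\int_{\mathcal O}|\nabla u|^2$, and let
$$f_i(u)=\frac12\|u\|^2-\frac14\int_{\mathcal O}a_iu^4,\qquad a_i\in L^\infty(\mathcal O),\quad\operatorname{ess\,inf}a_i>0,\quad i=1,\dots,m.$$
Each gradient is a compact perturbation of the identity, so $(S)$ holds.

Suppose that $f(u_k)\le b$ and $s_f(u_k)\to0$. There are convex combinations $J_k$ of the $f_i$ with $J_k'(u_k)\to0$. The identity $\|u_k\|^2=4J_k(u_k)-J_k'(u_k)u_k$ shows that $\{u_k\}$ is bounded. Along a subsequence $u_k\rightharpoonup u$, and $f^\circ(u_k;u-u_k)\ge-s_f(u_k)\|u-u_k\|\to0$. Hence $(S)$ gives $(C_b)$ for every $b$.

Take $x_1=0$ and $x_2\neq0$ with $f(x_2)\le0$. Every $K\in\Gamma$ meets a small sphere on which $0\ll f$, so $f(x_1)$ and $f(x_2)$ are never weakly maximal. Thus (MinMax) has solutions. Each point of the frontier of a solution is the value of $f$ at a nontrivial solution of
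$$-\Delta u=\Big(\sum_i\lambda_ia_i\Big)u^3,\qquad u\in H^1_0(\mathcal O),$$
for some $\lambda_i\ge0$ with $\sum_i\lambda_i=1$. If $m=2$ and $a_2=3a_1$, then $f_2<0$ at the maximum point of $f_1$ on $[0,x_2]$, so $(G)$ fails.

We close with the scalar case. Theorem 6.1 extends the existence of an optimal set, classical for coercive functions on $\mathbb R^n$ [7, 19], to functions that need not be bounded below.

**Corollary 6.4** *Let $f:X\to\mathbb R$ be locally Lipschitz and satisfy $(S)$, and let $\kappa=\inf_{K\in\Gamma}\max_Kf$. Assume that, for some $b>\kappa$, every sequence with $\kappa\le f(y_k)\le b$ and $(1+\|y_k\|)s_f(y_k)\to0$ has a convergent subsequence. Then $\max_{\hat K}f=\kappa$ for some $\hat K\in\Gamma$.*

*Proof* We have $W_b\subset\{\kappa\le f\le b\}$, so Theorem 6.1 applies. $\square$

Condition $(S)$ cannot be removed from Theorem 6.1 or from Corollary 6.4.

*Example 6.5* Let $X$ be a Hilbert space with orthonormal basis $\{u_n\}_{n\ge0}$. We construct $f\in C^1(X,\mathbb R)$ that satisfies $(G')$ and the Palais–Smale condition on $\{f\le1\}$, and for which $\kappa=0$ is not attained.

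For $x\ne0$ write $r=\|x\|$ and $t_n=\langle x,u_n\rangle/r$. At most one $t_n$ exceeds $3/4$. Let $\chi(t)=16(t-3/4)_+^2$. Let $\beta\in C^1(\mathbb R)$ be nondecreasing, equal to $0$ on $(-\infty,1]$ and to $2$ on $[2,\infty)$. Put $\beta_0=2-\beta$ and $\beta_n(r)=\beta(nr)$ for $n\ge1$. Define $f(0)=0$ and
$$f(x)=r^2h(x)-(r-10)_+^3,\qquad h(x)=1-\sum_{n\ge0}\beta_n(r)\chi(t_n).$$
The sum is locally finite on $X\setminus\{0\}$. Moreover $|h|\le1$, and $r|\beta_n'(r)|$ and $r\|\nabla h(x)\|$ are uniformly bounded. Hence $f$ is $C^1$. Take $x_1=u_0/2$ and $x_2=20u_1$, so that $f(x_1),f(x_2)\le-1/4$.

*The level is not attained.* For $n\ge2$, join $x_1$ to $0$ and $0$ to $20u_n$ by segments, and $20u_n$ to $x_2$ along the sphere $r=20$. On this path $f\le4/n^2$, so $\kappa\le0$.

Suppose that $f\le0$ on some $K\in\Gamma$. At a point of $K$ with $0<r\le10$ we have $\beta_n(r)\chi(t_n)\ge1$ for some $n$. This forces $t_n>3/4$, with $r>1/n$ if $n\ge1$ and $r<2$ if $n=0$. Thus the compact set $K\cap\{r=10\}$ is covered by the open cones $\{t_n>3/4\}$ with $n$ in a finite set $I$ of positive integers. Consequently
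$$K\cap\Big(\{r>10\}\cup\bigcup_{n\in I}\{t_n>3/4\}\Big)=K\cap\Big(\{r\ge10\}\cup\bigcup_{n\in I}\{r\ge1/n,\ \beta_n(r)\chi(t_n)\ge1\}\Big).$$
This set is open and closed in $K$, and it contains $x_2$ but not $x_1$, which is impossible. Hence $\max_Kf>0$ for every $K\in\Gamma$. So $\kappa=0$ is not attained, and $(G')$ holds with $\alpha=1/4$.

*The Palais–Smale condition holds on $\{f\le1\}$.* Given $x\neq0$, let $n$ be the index with $t_n>3/4$, or $n=0$ if there is none. The radial derivative of $f$ and the norm of its tangential gradient are, respectively,
$$\partial_rf=2rh-r^2\beta_n'(r)\chi(t_n)-3(r-10)_+^2,\qquad r\beta_n(r)\chi'(t_n)\sqrt{1-t_n^2}.$$
If $r\ge11$ and $f\le1$, then $\partial_rf\le2/11-(r-10)^2\le-9/11$.

Now let $f(y_k)\le1$ and $\nabla f(y_k)\to0$, and let $n_k$ be the index attached to $y_k$. Passing to a subsequence, we may assume that $\|y_k\|\to\bar r\le11$, $t_{n_k}\to\bar t$ and $\beta_{n_k}(\|y_k\|)\to\bar\beta$. If $\bar r=0$ we are done, so let $\bar r>0$. The tangential gradient shows that $\bar\beta=0$, or $\bar t\le3/4$, or $\bar t=1$.

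In the first two cases both $\beta_{n_k}\chi(t_{n_k})$ and $\beta'_{n_k}\chi(t_{n_k})$ tend to $0$. For $\bar\beta=0$ this holds because $\{n_k\}$ is then bounded and $\beta_n'$ vanishes wherever $\beta_n$ does. Thus $h(y_k)\to1$, and $f(y_k)\le1$ gives $\bar r^2\le2$. Then $\partial_rf(y_k)\to2\bar r>0$, a contradiction.

Hence $\bar t=1$. If $n_k\to\infty$, then $h(y_k)\to-1$ and $\limsup_k\partial_rf(y_k)\le-2\bar r<0$, again a contradiction. So $n_k$ equals a fixed $n$ along a subsequence, and along it $y_k\to\bar ru_n$.
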